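\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ev}[1]{\lfloor #1\rfloor_2}
\DeclareMathOperator{\dist}{dist}

\title{\bfseries Recovery of Binary Sparse Signals with\\ Order-Optimal $0/1$ Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

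\begin{document}
\maketitle

\begin{abstract}
For $2\le k\le N/2$, we show that the least number of rows of a $0/1$ matrix with which box-constrained least squares recovers all $k$-sparse binary signals of length $N$ is of order $k\log N/\log k$. The same matrices recover the complementary, saturated signals. The construction also yields, for every $\gamma>0$, real matrices with at most $(2+\gamma)k+1$ rows with which nonnegative least squares recovers all nonnegative $k$-sparse signals and amplifies noise by at most $(N/k)^{C(\gamma)}$. Both results are existence statements for specially designed matrices, and the constants are very large.
\end{abstract}

\section{Introduction}

A binary signal $x_0\in\{0,1\}^N$ can often be found from few linear measurements $b=Ax_0+\xi\in\R^m$, where $\xi$ is noise, by solving
\begin{equation}\label{LS}\tag{LS}
\min\|Ax-b\|_2\quad\text{subject to}\quad x\in[0,1]^N .
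\end{equation}
This program is convex and has no tuning parameter. In applications such as pooled testing, the matrix is binary too: a measurement adds up a subset of the entries of $x_0$. We ask how many such measurements \eqref{LS} needs when $x_0$ has at most $k$ nonzero entries and the subsets may be chosen freely. We first recall what is known.

\subsection{Biased Measurement Matrices}

Flinth and Keiper \cite{FK} proved that $O(\min(k,N-k)\log N)$ random $0/1$ measurements let \eqref{LS} recover a given binary signal with $k$ ones with high probability. Their work builds on the study of box constraints in \cite{KKLP} and on the analysis of nonnegative least squares with $0/1$-Bernoulli matrices by Kueng and Jung \cite{KJ}. Adjacency matrices of expanders give guarantees for all $k$-sparse signals at once with $O(k\log(N/k))$ rows \cite{BGIKS,KDXH}.

These results show that the matrix can do the work of a regularizer. They leave open whether a better $0/1$ matrix can also remove the logarithm. For uniform recovery of \emph{signed} sparse vectors by basis pursuit, no matrix can \cite{FPRU}.

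\subsection{Stable Reconstruction of Nonnegative Signals}

For nonnegative signals and real matrices, the logarithm is unnecessary. Moment matrices with $2k+1$ rows suffice, because cyclic polytopes are neighborly \cite{DT}. Zarucha and Jung \cite{ZJ} give robust recovery guarantees at this order of sampling rate. Moment matrices are, however, very badly conditioned. For trigonometric moments and large $N/k$, noise is amplified by $(N/k)^{\Theta(k)}$ when the support is clustered; compare \cite{MC}. A volume argument only forces an amplification of $(N/k)^{\Omega(1)}$ when $m=O(k)$.

\subsection{Reconstruction of Binary Signals from Pooled Measurements}

Counting the possible outcomes shows that every decoder needs $\Omega(k\log(N/k)/\log k)$ measurements with coefficients in $\{0,1\}$. Exhaustive search attains this order \cite{GK}. For $k=N^{\alpha}$ with fixed $0<\alpha<1$, Hahn-Klimroth and M\"uller \cite{HM} attain it for random signals with a dedicated thresholding algorithm.

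Recovery by \eqref{LS} is a stronger requirement than injectivity on binary signals, since all fractional solutions must be excluded as well. It is a question about \emph{$k$-neighborly} $0/1$-polytopes, in which any $k$ or fewer vertices form the vertex set of a face. Such polytopes have been studied through random constructions \cite{BB,Gi} and by enumeration \cite{Ma}.

\subsection{Main Results}

Our first result determines the number of $0/1$ measurements up to an absolute constant.

\begin{theorem}[Simplified version of Theorem \ref{thm:binary}]\label{thm:simple1}
Let $2\le k\le N/2$. There is a $0/1$ matrix with $O(k\log N/\log k)$ rows such that every binary signal with at most $k$ ones, or at most $k$ zeros, is the unique solution of \eqref{LS} for noiseless measurements. Conversely, $\Omega(k\log N/\log k)$ rows are needed to recover even half of the signals with exactly $k$ ones in this way.
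\end{theorem}

For $k=N^{\alpha}$ with fixed $\alpha$, this is $O(k)$ instead of $O(k\log N)$. Geometrically, $\{0,1\}^m$ contains the vertices of an $\Omega_c(m)$-neighborly polytope with $m^c$ vertices, for every fixed integer $c\ge2$ and large $m$.

The second result closes the gap between $(N/k)^{\Theta(k)}$ and $(N/k)^{\Omega(1)}$ described above.

\begin{theorem}[Simplified version of Theorem \ref{thm:real}]\label{thm:simple2}
Let $\gamma>0$ and $1\le k\le N/2$. There is a real matrix of spectral norm at most one with at most $(2+\gamma)k+1$ rows such that, for every nonnegative $k$-sparse $x_0$ and every $\xi$, each nonnegative least squares solution $x_*$ satisfies
\[
\|x_*-x_0\|_2\le (N/k)^{C(\gamma)}\,\|\xi\|_2 .
\]
\end{theorem}

To our knowledge, this was not known even with $O(k)$ rows in place of $(2+\gamma)k+1$.

\begin{remark}
Our matrices are built recursively from random and deterministic parts. The theorems do not improve the bounds for matrices with independent entries. The constants are far too large for practical use, and we do not claim an explicit construction.
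\end{remark}

Section \ref{sec:construction} contains the construction behind both theorems. Section \ref{sec:main} states them precisely and derives them from it.

We use the following notation. Logarithms have base two. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm and the induced matrix norm, and $\dist$ is the $\ell_1$-distance. Euclidean quantities carry the subscript $2$. A \emph{cone} is a set that contains $0$ and is invariant under positive scaling; it need not be convex. We put
\[
\cK^\eta=\{x:\dist(x,\cK)\le\eta\|x\|\}.
\]
In Section \ref{sec:construction}, coordinates are numbered from $0$, and $z_{<m}$ and $z_{\ge m}$ are the corresponding parts of a vector $z$. Finally, $\ev{s}$ is the largest even integer not exceeding $s$.

\section{Utilizing the Sign Pattern of the Error}\label{sec:construction}

Let $\cW_k$ be the cone of vectors with at most $k$ negative entries. If $x_0$ is $k$-sparse and $x\ge0$, then $x-x_0\in\cW_k$. If $x_0$ is binary with at most $k$ zeros and $x\in[0,1]^N$, then $x_0-x\in\cW_k$. Moreover, a least squares solution $x_*$ over any set containing $x_0$ satisfies
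\begin{equation}\label{eq:residual}
\|A(x_*-x_0)\|_2\le2\|\xi\|_2 .
\end{equation}
It therefore suffices to bound $A$ from below on $\cW_k$.

We place the coordinates at the leaves of a binary tree. A subtree of depth $\Lambda$ is summarized by about $2t$ linear functionals, where $\Lambda\approx t^{1.1}$. These control the entire subtree if it contains fewer than $t$ negative entries. If it contains $\nu\ge t$ of them, the uncontrolled part lies near a cone of dimension about $2(\nu-t)$. We alternately double $\Lambda$ and increase $t$. Each step costs a factor $1+t^{-\Omega(1)}$ in dimension and a factor $2^{\Lambda t^{-\Omega(1)}}$ in conditioning, so the relative losses are summable.

The doubling is modeled on the tree codes of Evans, Klugerman and Schulman (see \cite{Sch}). The use of families of subspaces with small entropy follows model-based compressed sensing \cite{BCDH}. We need three tools.

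\subsection{A Robust Statistical Dimension}

The first tool is a variant of the statistical dimension \cite{ALMT} that is insensitive to small relative errors in $\ell_1$. For $B\ge1$ and a cone $\cK\subset\R^n$, put
\[
Q_B(x)=\{v:\|v\|_\infty\le B,\ \ip{v}{x}\ge\|x\|/B\},\qquad
R(g)=\sup_{x\in\cK}\dist_2(g,Q_B(x)),
\]
and let $\delta_B(\cK)=\E R(g)^2$, where $g$ is standard Gaussian. The function $R$ is $1$-Lipschitz, and $\delta_B$ decreases with $B$.

We call $n$ \emph{small for $B$} if $\log n\le B$ and $B$ exceeds a suitable absolute constant. By Cauchy--Schwarz, an event of probability at most $3n\exp(-B^2/32)$ then contributes at most $1$ to $\E\|g\|_2^2$.

\begin{lemma}\label{lem:dim}
The following statements hold.
\begin{enumerate}
\item[(i)] $\delta_B(\cK_1\times\cK_2)\le\delta_B(\cK_1)+\delta_B(\cK_2)$.
\item[(ii)] A union of $h$ cones with $\delta_B\le d$ has $\sqrt{\delta_B}\le\sqrt d+\sqrt{2\ln h}+1$.
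\item[(iii)] If $\eta\le1/(5B^2)$, then $\delta_{2B}(\cK^\eta)\le\delta_B(\cK)$.
\item[(iv)] Let $n$ be small for $B$, and let $V\subset\R^n$ be a subspace whose elements have at most $\sigma$ nonzero entries. Then $\sqrt{\delta_B(V)}\le\sqrt{\dim V}+\sqrt\sigma/B+1$.
\item[(v)] If $\cK\ne\{0\}$ and $\delta_B(\cK)\le d$, then $\|x\|\le B\sqrt d\,\|x\|_2$ on $\cK$, and $\E\sup_{x\in\cK,\|x\|_2=1}\ip gx\le\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $Q_B(x_1)\times Q_B(x_2)\subset Q_B(x_1,x_2)$. Part (ii) follows from Gaussian concentration and $\operatorname{Var}R\le1$. For (iii), note that $\|x-x'\|\le\|x\|/(4B^2)$ implies $Q_B(x')\subset Q_{2B}(x)$.

For (iv), let $\Pi$ be the orthogonal projection onto $V$. Choose $v=g-\Pi g+\operatorname{sign}(x)/B$ if $\|g-\Pi g\|_\infty\le B-1$, and $v=\operatorname{sign}(x)/B$ otherwise.

For (v), use $\ip gx\ge\|x\|/B-R(g)\|x\|_2$. Taking expectations for fixed $x$ gives the first claim, and the symmetry of $g$ gives the second.
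\end{proof}

The next lemma says that each Gaussian measurement removes about one dimension. It was suggested by the invariance of the expected statistical dimension under random preconditioning \cite{ALW}. We use Gordon's inequality \cite{Go} in the following form. If $S$ is a set of unit vectors, $U$ is a set of vectors of length $s$, and $G,g,g'$ are standard Gaussian, then
\begin{equation}\label{eq:gordon}
\E\sup_{x\in S}\inf_{u\in U}\ip{u}{Gx}\le s\,\E\sup_{x\in S}\ip gx+\E\inf_{u\in U}\ip{g'}u .
\end{equation}

\begin{lemma}\label{lem:section}
Let $\cK\subset\R^n$ satisfy $\delta_B(\cK)\le d$, where $d\ge1$ and $n$ is small for $B$. Let $\Psi\in\R^{m,n}$ be standard Gaussian, let $\tau>0$, and assume $a=\sqrt m-\tau-2>0$. Put
\[
\cK_\Psi=\{x\in\cK:\|\Psi x\|_2\le\|x\|_2\}.
\]
With probability at least $1-\exp(-\tau^2/2)$, the following holds. If $a^2>d$, then $\cK_\Psi=\{0\}$. If $a^2\le d$, then $\sqrt{\delta_{B'}(\cK_\Psi)}\le\sqrt{d+1-a^2}+3$ for all $B'\ge8B\sqrt d$.
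\end{lemma}

\begin{proof}
We may assume $\cK\neq\{0\}$. For $\mu>0$, let $f(g,\Psi)$ be the supremum of $\ip gx-\mu\|\Psi x\|_2$ over the unit vectors of $\cK$. Inequality \eqref{eq:gordon} with $U=\{(1,u):\|u\|_2=\mu\}$ gives
\[
\E f\le\sqrt{(1+\mu^2)d}-\mu(\sqrt m-1).
\]
The function $\E_gf$ is $\mu$-Lipschitz in $\Psi$. Hence, with the stated probability, either $\cK_\Psi=\{0\}$ or
\[
0\le\E_g\sup_{x\in\cK_\Psi,\|x\|_2=1}\ip gx\le\sqrt{(1+\mu^2)d}-\mu a .
\]
If $a^2>d$, we choose $\mu$ so large that the right side is negative. Otherwise we choose $\mu=a/\sqrt{d+1-a^2}$, and the right side is at most $w=\sqrt{d+1-a^2}$.

In the second case, let $r(g)=\sup\{-\ip gx:x\in\cK_\Psi,\ \|x\|_2\le1\}$. Then $\E r^2\le(w+1)^2$. For a unit vector $x\in\cK_\Psi$, the vector $v=g+(r+1)x$ satisfies $\ip vx\ge1\ge\|x\|/B'$. It lies in $Q_{B'}(x)$ unless $\|g\|_\infty>B'/4$ or $r>B'/2$. This exceptional event has probability at most $3n\exp(-B'^2/32)$, and on it we take $v=x$. For $x=0$ we take $v=g$ and $v=0$, respectively. Thus $\sqrt{\delta_{B'}(\cK_\Psi)}\le w+3$.
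\end{proof}

\subsection{Merging Two Moment Vectors}

For small dimensions we cannot afford to lose even one measurement per step. Positivity lets us avoid any loss. For $0<\rho<1$, an even $e\ge0$ and a vector $z$ with more than $e$ coordinates, put
\[
|z|_e=\max_{i\le e}\rho^{e-i}|z_i|,\qquad
\cN_\rho(e)=\{z:\ z_e\ge-\rho|z|_e,\ \ |z_{e+j}|\le\rho^{j+1}|z|_e\text{ for }j\ge1\}.
\]
Roughly speaking, if the first $e$ coordinates of such a vector vanish, then the next one is positive and dominates the rest. The cones $\cN_\rho(e)$ increase with $\rho$ and with $e$. For $a,b\in\R^n$, define $H(a,b)\in\R^n$ by
\[
H(a,b)_j=a_j+\sum_{i\le j}\binom ji b_i .
\]

\begin{lemma}\label{lem:hermite}
Let $n\ge2$ and $\rho\le1/(100n)$. Let $e_1,e_2\ge0$ be even, and put $e=e_1+e_2$ and $Z=H(a,b)$.
\begin{enumerate}
\item[(i)] Let $e<n$ and $s=\max(|a|_{e_1},|b|_{e_2})$. Assume that $a_{e_1},b_{e_2}\ge-s/4$ and $|a_{e_1+j}|,|b_{e_2+j}|\le\rho^js$ for $j\ge1$. Then
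\[
\|a\|+\|b\|\le6n(100n/\rho)^n\max_{i\le e}|Z_i| .
\]
Moreover, $(\omega_iZ_i)_i\in\cN_{\rho'}(e)$ whenever $0<\rho'<1$ and the positive weights satisfy $\omega_{i-1}/\omega_i\ge100n/\rho'^2$.
\item[(ii)] If $e=n$, $a_{\ge e_1}=0$ and $b_{\ge e_2}=0$, then $\|a\|+\|b\|\le2^{O(n)}\|Z\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $f=\sum_{j<n}f_jx^j$, write $Z(f)=\sum_jf_jZ_j$. Then
\[
Z(f)=\sum_i a_i\frac{f^{(i)}(0)}{i!}+\sum_ib_i\frac{f^{(i)}(1)}{i!}.
\]

(i) Let $f_{i,l}=x^i(x-1)^l$ with $i+l<n$. We have $|a_i|\le\rho^{i-e_1}s$ and $|b_l|\le\rho^{l-e_2}s$ for all indices. Since $\sum_{j\ge1}(n\rho)^j\le1/99$, it follows that
\begin{equation}\label{eq:taylor}
|Z(f_{i,l})-(-1)^la_i-b_l|\le(\rho^{i-e_1}+\rho^{l-e_2})\,s/99 .
\end{equation}
Put $P=100n$ and $u=\max_{i<e}P^{e-i}|Z_i|$, with $u=0$ if $e=0$. Expanding $f_{i,l}$ in monomials gives $|Z(f_{i,l})|\le u/50$ for $i+l<e$, and $|Z(f_{e_1,e_2})-Z_e|\le u/50$.

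For $i<e_1$, inequality \eqref{eq:taylor} with $l=e_2$ yields $\rho^{e_1-i}|a_i|\le u/50+s/10$. The analogous bound holds for $b$. So either $s\le u/45$, or $s=\max(|a_{e_1}|,|b_{e_2}|)$, in which case $a_{e_1}+b_{e_2}\ge3s/4$. As $e_2$ is even, \eqref{eq:taylor} for $f_{e_1,e_2}$ gives in both cases
\[
Z_e\ge s/2-u/10 .
\]
Hence $Z_e\ge-u$ and $s\le3u^*$, where $u^*=\max(u,|Z_e|)$. This proves the norm bound.

Next, \eqref{eq:taylor} gives $|Z(f_{e_1+j,e_2})|\le3s\le9u^*$. Expanding in monomials and using induction on $j\ge1$, we get
\[
|Z_{e+j}|\le9u^*+P^ju^*/99\le P^ju^* .
\]
This bound and $Z_e\ge-u$ imply the claim about the weights.

(ii) For $i<e_1$, let $f$ be $(x-1)^{e_2}$ times the Taylor polynomial of degree less than $e_1$ of $x^i(x-1)^{-e_2}$ at $0$. Then $Z(f)=a_i$, and the coefficients of $f$ are at most $2^{O(n)}$. The substitution $x\mapsto1-x$ handles $b$.
\end{proof}

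\subsection{Reducing the Entropy of Positions}

Specifying $h$ positions among $2^\Lambda$ can take about $h\Lambda$ bits, which is too much for our union bounds. The third tool lowers this cost without increasing the dimension. From now on, $t$ is a sufficiently large integer and
\[
\eta=2^{-t^{0.05}} .
\]

\begin{lemma}\label{lem:positions}
Let $b\le2^{2t^{1.1}}$. There is a matrix $F$ with $b$ columns and $O(t^{0.8}b)$ rows such that $\|x\|\le\|Fx\|\le2^t\|x\|$ and the following holds. For each $h\ge1$, there is a family of $\exp(O(ht^{0.9}))$ subspaces, each of dimension at most $h$ and supported on at most $ht$ coordinates. For every $T\subset[b]$ of size $h$, some member $V$ of the family satisfies $Fx\in V^\eta$ for all $x$ supported on $T$.
\end{lemma}

\begin{proof}
We begin with a covering statement. Let $X$ be a normed space of dimension at most $n+R$, and let $0<\eta'<1$. There is a family of $(R/\eta')^{O(nR)}2^{O(nR)}$ subspaces of dimension $n$ such that each $n$-dimensional $W\subset X$ admits a linear map $\pi$ into a member of the family with $\|\pi x-x\|\le\eta'\|x\|$.

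If $n\le R$, we move an Auerbach basis of $W$ to an $\eta'/R$-net of the unit ball of $X$. If $n>R$, an Auerbach basis of $X/W$ gives at most $R$ unit vectors $x_j$ and norm-one functionals $f_i$ with $W=\bigcap\ker f_i$ and $f_i(x_j)=\delta_{ij}$. We move the $f_i$ to points $f_i'$ of an $\eta'/(2R)$-net of the dual ball. We then let $\pi$ be the projection onto $\bigcap\ker f_i'$ along the span of the $x_j$. The inverse of $(f_i'(x_j))$ has norm at most $2$ on $\ell_\infty$, which gives the error bound. In both cases the volume bound for nets gives the stated count.

Now put $p=\lfloor t^{0.2}\rfloor$, $J=\lceil2t^{0.2}\rceil$, $R=\lceil t^{0.6}\rceil$ and $\kappa=2^{-5t^{0.7}}$. There are vectors $v_c\in\R^R$, $c\in[b]$, with $\|v_c\|\le1$ and
\[
\Big\|\sum_cx_cv_c\Big\|\ge\kappa\|x\|\qquad\text{for all $p$-sparse }x .
\]
Indeed, for independent entries uniform in $[-1/R,1/R]$, a $\kappa$-net bounds the failure probability by $b^p(3/\kappa)^p(2\kappa pR)^R<1$.

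Identify $[b]$ with a set of words of length $J$ over an alphabet of size $2^{\lceil t^{0.9}\rceil}$, and consider the tree of their prefixes. Put $\Omega=4/(\kappa\eta)$. For each node $u$ of depth $j$, let $Fx$ contain the block
\[
\kappa^{-1}\Omega^{J-j}\sum_{c\text{ below }u}x_cv_c .
\]
The leaves give $\|Fx\|\ge\|x\|$, and we have $\|F\|\le2^{O(t^{0.9})}\le2^t$.

Fix $T$, and let $n_u$ be the number of elements of $T$ below $u$. Keep only the nodes with $n_u\ge1$, and cut each branch at its first node with $n_u\le p$. By the choice of $\Omega$, the blocks strictly below such a node have total norm at most $\eta/2$ times the norm of its own block. We discard them.

The remaining tree has at most $h+(J+1)h/p=O(h)$ nodes. There are $\exp(O(ht^{0.9}))$ possibilities for this tree together with the numbers $n_u$. Let $W_u$ be the space of restrictions of $Fx$ to the remaining nodes at or below $u$. It has dimension $n_u$. At a cut node it lies in $\R^R$. At any other node it is the graph of a linear map from the direct sum of the spaces of the children to $\R^R$.

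We apply the covering statement from the bottom up, with $\eta'=\eta/(4J+4)$. At a node $u$, we first apply the maps already chosen for its children. This moves $W_u$ injectively into a space of dimension at most $n_u+R$ that is determined by the earlier choices. We then approximate within that space. The relative errors add up to at most $(1+\eta')^{J+1}-1\le\eta/2$. The logarithm of the number of choices is $O(JhR\log(R/\eta'))=O(ht^{0.85})$. The final subspace is supported on $O(hR)\le ht$ coordinates.
\end{proof}

\subsection{The Merging Step}

We attach to $t$ the parameters
\[
\rho=t^{-2},\qquad q=\lceil t^{0.98}\rceil,\qquad M=\lceil t^{1.5}\rceil,\qquad\theta=2^{-t^{1.01}} .
\]
Primed parameters belong to $t'$. We write $O^*(s)$ for a quantity bounded by $2^{O(t\log t)}s$. Factors of this size are negligible compared with $1/\theta$.

\begin{definition}
A \emph{$(t,B)$-space} is a space $X=\R^M\times\R^{n_0}$ together with cones $\cP(e)\subset\R^{n_0}$ for even $e\ge0$, such that $\cP(e)=\{0\}$ for $e\le M$ and $\delta_B(\cP(e))\le e-M$ for $e>M$. The cone $\cK(e)\subset X$ consists of all $(z,p)$ with
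\begin{align}
&\|z_{\ge e+q}\|+\dist(p,\cP(e))\le\theta\|z\|,\label{eq:K1}\\
&z_{<3t}\in\cN_\rho(e)\quad\text{if }e<2t .\label{eq:K2}
\end{align}
\end{definition}

One should think of $\cK(e)$ as having dimension $e$. The two conditions imply
\begin{equation}\label{eq:head}
\|(z,p)\|\le O^*(|z|_e)\qquad\text{for }(z,p)\in\cK(e),\ e<2t .
\end{equation}

We merge tuples $x=(x_0,x_1,\dots,x_b)\in X^{b+1}$, where $x_c=(z_c,p_c)$. A \emph{product of total $E$} is a set of the form
\[
\{x:\ x_c\in\cK(e_c)\text{ for }c\in T\cup\{0\},\ \ x_c=0\text{ otherwise}\},
\]
where $T\subset[b]$, the $e_c$ are even, and
\[
e_0\ge2t(|T|-1),\qquad E=e_0+\sum_{c\in T}e_c .
\]
For even $e<2t$, let $\cX(e)$ be the union of the products of total at most $e$. For even $e\ge2t$, let it be the union of those of total at most $(1-t^{-0.01})e$.

\begin{proposition}\label{prop:merge}
Let $t\le t'\le2t$, and let $r\in[0,t]$ be even. Let $X$ be a $(t,B)$-space, and assume
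\[
t^2\le B\le2^{t^{0.04}},\qquad\dim X\le2^{t^{1.2}},\qquad 1\le b\le2^{2t^{1.1}} .
\]
Then there are a $(t',Bt^2)$-space $X'$ with $\dim X'\le tb\dim X$ and a linear map $\Phi=(\Phi^+,\Phi'):X^{b+1}\to\R^r\times X'$ with $\|x\|\le\|\Phi x\|\le2^{t^{1.04}}\|x\|$ such that the following holds for all even $e\ge0$ and all $x\in\cX(e)^\theta$.
\begin{enumerate}
\item[(i)] If $e<r$, then $\Phi^+x$, padded with zeros, lies in $\cK(e)$, and $\|\Phi'x\|\le\|\Phi^+x\|/\theta$.
\item[(ii)] If $e\ge r$, then $\Phi'x\in\cK'(e-r)$ or $\|\Phi'x\|\le\|\Phi^+x\|/\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Two linear maps.} Put $n=2t$. Let $\mathbf Fz$ be obtained by applying the matrix of Lemma \ref{lem:positions} to $((z_c)_i)_{c\in[b]}$ for each $i<M$. Define
\[
Hx=H\Big((z_0)_{<n},\sum_{c\ge1}(z_c)_{<n}\Big),\qquad
Px=\big(x_0,\ 2^{3t}\mathbf Fz,\ (p_c)_{c\ge1}\big).
\]
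Then $\|x\|\le\|Px\|\le2^{4t}\|x\|$. The binomial matrix in $H$ has norm at most $2^n$, so
\begin{equation}\label{eq:drop}
\|(z_0)_{<n}\|\le\|Hx\|+2^{-t}\|Px\| .
\end{equation}
The dimension of the target space of $P$ is small for $B$.

\emph{Step 2: Small totals.} Let $x\ne0$ be within $\theta\|x\|$ of a product of total $E<n$. Then $|T|\le1$; if $T$ is empty, we use $e_c=0$ for the second index. By \eqref{eq:K2} and \eqref{eq:head}, the two arguments of $H$ differ by at most $O^*(\theta s^\circ)$ from vectors $a^\circ\in\cN_\rho(e_0)$ and $b^\circ\in\cN_\rho(e_c)$, where $s^\circ=\max(|a^\circ|_{e_0},|b^\circ|_{e_c})$. This error is below $\rho^{2n}s^\circ$, so the hypotheses of Lemma \ref{lem:hermite}(i) hold. In particular,
\begin{equation}\label{eq:small}
\|x\|\le O^*\big(\|(Hx)_{<E+1}\|\big).
\end{equation}

\emph{Step 3: Large totals.} For $e\ge n$, put
\[
\cS(e)=\{Px:\ x\in\cX(e)^\theta,\ \|Hx\|\le\theta\|x\|\},\qquad d(e)=e-n-\tfrac12t^{-0.01}e .
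\]
We claim that
\begin{equation}\label{eq:S}
\cS(e)=\{0\}\qquad\text{or}\qquad d(e)\ge1\ \text{ and }\ \delta_{2B}(\cS(e))\le d(e).
\end{equation}
By \eqref{eq:small}, only products of total $E\ge n$ contribute nonzero vectors. If $\cX(e)$ involves such a product, then $d(e)\ge\frac12t^{-0.01}e\ge1$.

Fix such a product and a contributing $x$. Put $m_c=\min(e_c+q,M)$. By \eqref{eq:K1}, there is an $x^\circ$ with $\|x-x^\circ\|\le5\theta\|x\|$ whose components vanish outside $T\cup\{0\}$ and otherwise satisfy $(z_c^\circ)_{\ge m_c}=0$ and $p_c^\circ\in\cP(e_c)$. We have $\|Hx^\circ\|\le O^*(\theta\|x\|)$. There are two cases.

Suppose $e_0\ge n$. Cut the indices $i<M$ into consecutive intervals $I$ of length $q$, the last possibly shorter, and put $T_I=\{c\in T:m_c>\min I\}$. For all $i\in I$, we use the subspace that Lemma \ref{lem:positions} assigns to $T_I$. This places $\mathbf Fz^\circ$ within relative distance $\eta$ of a subspace of dimension at most $q\sum_I|T_I|\le\sum_{c\in T}(m_c+q)$. The vector $(z_0^\circ)_{\ge n}$ lies in a coordinate subspace of dimension $m_0-n$.

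Suppose $e_0<n$. Then $T=\{c\}$ and $m_c\ge n-e_0$. By Lemma \ref{lem:hermite}(ii), $H$ is bijective on the first $e_0$ coordinates of $z_0$ together with the first $n-e_0$ coordinates of $z_c$. Changing these coordinates by $O^*(\theta\|x\|)$, we may assume $Hx^\circ=0$. Then $z_c^\circ$ lies in a subspace $V'$ of dimension at most $m_0+m_c-n$ that depends only on $e_0$ and $e_c$. Hence $\mathbf Fz^\circ$ is within relative distance $\eta$ of $V_1\otimes V'$, where $V_1$ belongs to the family for $h=1$. The vector $(z_0^\circ)_{\ge n}$ lies in a coordinate subspace of dimension $q$.

In both cases, \eqref{eq:drop} lets us replace $(z_0^\circ)_{<n}$ by zero. Thus $Px$ is within $3\eta\|Px\|$ of a cone
\[
V\times\prod_{c:\,e_c>M}\cP(e_c),
\]
where the subspace $V$ is supported on at most $t^2e$ coordinates. Since $|T|+1\le3e/(2t)$, we have
\[
\dim V+\sum_{c:\,e_c>M}(e_c-M)\le E-n+2q(|T|+1)\le(1-t^{-0.01})e-n+O(t^{-0.02}e).
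\]

We count these cones. The sequence $(|T_I|)$ is nonincreasing and has sum at most $2e/q$. So it and the associated subspaces can be chosen in $\exp(O(t^{-0.08}e))$ ways. At most $e/M$ indices have $e_c>M$, and there are $\exp(O(t^{-0.4}e))$ choices for their positions and values. The choice of $e_0$, and of $e_c$ and $V_1$ in the second case, contributes another factor $\exp(O(t^{-0.08}e))$.

By Lemma \ref{lem:dim}(i), (ii) and (iv), the union of these cones has
\[
\delta_B\le(1-t^{-0.01})e-n+O(t^{-0.02}e)\le d(e).
\]
As $3\eta\le1/(5B^2)$, part (iii) of that lemma gives \eqref{eq:S}.

\emph{Step 4: Definition of $\Phi$.} Put $M^+=r+M'$. We choose a matrix $\Psi$ with $M^+-n$ rows, acting on the target space of $P$, with two properties. Its entries are bounded by $t$. Moreover, the conclusion of Lemma \ref{lem:section}, with $\tau=\log t$ and $d=d(e)$, holds for each nonzero $\cS(e)$ with $e\le t^2$ and each initial segment of at least $t^{0.9}$ rows of $\Psi$. There are at most $t^4$ such pairs, so a Gaussian matrix has both properties with positive probability. Put
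\[
Zx=(Hx,\Psi Px)\in\R^{M^+},\qquad\text{so that}\qquad\|Zx\|+\|Px\|\le\|x\|/\theta .
\]

Choose a grid of $O(t^{0.02}\log t)$ integers in $(0,M^+]$ that contains $n$ and $M^+$, divides $[0,n]$ into intervals of length at most $q$, and has consecutive ratios at most $1+t^{-0.02}$ from $n$ on. Define weights by $\omega_{M^+}=1$ and
\[
\frac{\omega_{i-1}}{\omega_i}=\begin{cases}\theta^{-6}&\text{if $i$ is a grid point},\\ t^6&\text{if $i<n$ is not a grid point},\\ 1&\text{otherwise}.\end{cases}
\]
Let $\zeta=(\omega_i(Zx)_i)_{i<M^+}$, and put
\[
\Phi^+x=\zeta_{<r},\qquad\Phi'x=(\zeta_{\ge r},Px).
\]
Since $\log\omega_0=O(t^{1.03}\log t)$, the bounds on the norm hold. The bound on $\dim X'$ follows from Lemma \ref{lem:positions}.

For $M^+<e\le t^2$, put $\cP'(e-r)=\cS(e)_\Psi$. By Lemma \ref{lem:section}, this cone is either $\{0\}$, in which case $\delta_{Bt^2}\le1$, or it satisfies
\[
\delta_{Bt^2}\le d(e)-(M^+-n)+O(\sqrt e\log t)\le e-M^+ .
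\]
For $e>t^2$, put $\cP'(e-r)=\cS(e)$ and note that $d(e)\le e-M^+$. As $e-M^+=(e-r)-M'$, we have defined a $(t',Bt^2)$-space.

\emph{Step 5: The shape of $\Phi x$.} Call $x$ \emph{resolved} at a grid point $m$ if $\|x\|\le\|(Zx)_{<m}\|/\theta$. In that case, the jump of the weights at $m$ gives
\begin{equation}\label{eq:resolved}
\|\zeta_{\ge m}\|+\|Px\|\le\theta^4\|\zeta_{<m}\| .
\end{equation}
We claim that every nonzero $x\in\cX(e)^\theta$ has the following two properties.
\begin{enumerate}
\item[(a)] Either $x$ is resolved at some $m\le e+q$, or $e>M^+$ and $Px\in\cP'(e-r)$.
\item[(b)] If $e<5t$, then $\zeta_{<7t}\in\cN_{\rho'}(e)$ and $\|\Phi x\|\le O^*(|\zeta|_e)$, where $|\zeta|_e$ is formed with $\rho'$.
\end{enumerate}

Let $e<n$. By \eqref{eq:small}, $x$ is resolved at the first grid point $m>e$, and $m\le\min(e+q,n)$. Step 2 and Lemma \ref{lem:hermite}(i) give $\zeta_{<n}\in\cN_{\rho'}(E)\subset\cN_{\rho'}(e)$. By \eqref{eq:resolved}, the remaining coordinates of $\Phi x$ have norm $O^*(\theta^4|\zeta|_e)$. This proves (b).

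Let $n\le e\le M^+$, and let $m$ be the last grid point with $m\le e$. If $\|Hx\|>\theta\|x\|$, then $x$ is resolved at $m$. Otherwise $Px\in\cS(e)\ne\{0\}$, and $m-n\ge d(e)+\frac13t^{-0.01}e$. By Lemmas \ref{lem:section} and \ref{lem:dim}(v),
\[
\|(\Psi Px)_{<m-n}\|_2>\|Px\|_2\ge\|x\|/(2B\sqrt e).
\]
So $x$ is again resolved at $m$. Since $m\le e$, property (b) follows from \eqref{eq:resolved}.

Let $e>M^+$ and $Px\notin\cP'(e-r)$. Then either $\|Hx\|>\theta\|x\|$, or $e\le t^2$, $Px\in\cS(e)$ and $\|\Psi Px\|_2>\|Px\|_2$. In both cases $x$ is resolved at $M^+$.

\emph{Step 6: Conclusion.} If $e<r$, then (b) gives $\|\Phi x\|\le O^*(\|\Phi^+x\|)$. Statement (i) follows from (a), (b) and \eqref{eq:resolved}.

Let $e\ge r$ and $\|\Phi^+x\|<\theta\|\Phi'x\|$. We show that $\Phi'x\in\cK'(e-r)$. This is immediate in the second alternative of (a). In the first alternative, \eqref{eq:resolved} implies $\|\zeta\|\le2\|\zeta_{\ge r}\|$. It therefore gives \eqref{eq:K1} for the new parameters, because $2\theta^4\le\theta'$ and $q\le q'$.

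Finally, suppose $e-r<2t'$, so that $e<5t$. By (b), we have $\|\zeta_{<r}\|\le O^*(\theta|\zeta|_e)$. Hence the maximum defining $|\zeta|_e$ is attained at an index at least $r$, and $|\zeta_{\ge r}|_{e-r}=|\zeta|_e$. Since $r+3t'\le7t$, property (b) gives \eqref{eq:K2}.
\end{proof}

\subsection{The Recursion}

For a $(t,B)$-space, a number $\lambda\ge2$ and an integer $\nu\ge0$, put
\[
\cK_\lambda[\nu]=\{0\}\quad\text{if }\nu<t,\qquad\cK_\lambda[\nu]=\cK(\ev{\lambda(\nu-t)})\quad\text{if }\nu\ge t .
\]
Let $\mathbf u=(1,0,\dots,0)$.

\begin{definition}
A \emph{stage} with threshold $t$, depth $\Lambda$ and slope $\lambda\in[2,3]$ consists of an integer $D\le\lambda t$, cones $\cY(0),\dots,\cY(t)\subset\R^D$, a $(t,B)$-space $X$, numbers $K,\Gamma\ge1$, and a linear map $\mathbf T:(\R^D)^{2^\Lambda}\to\R^D\times X$. We require
\[
\mathbf u\in\cY(0),\qquad\pm\mathbf u\in\cY(1),\qquad\cY(t)=\R^D,\qquad\|v\|\le\|\mathbf Tv\|\le\Gamma\|v\| .
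\]
Moreover, whenever $y_c\in\cY(\nu_c)$, $\nu=\sum_c\nu_c$ and $(y,x)=\mathbf T((y_c)_c)$, we require
\begin{equation}\label{eq:stage}
y\in\cY(\min(\nu,t)),\qquad\dist(x,\cK_\lambda[\nu])\le K\|y\| .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:stages}
Let $0<\gamma\le1/4$, and let $t_0$ be sufficiently large in terms of $\gamma$. There is an infinite sequence of stages, starting with $t=t_0$ and $\Lambda=1$, with the following properties. Thresholds and depths are nondecreasing and unbounded, and in one step they grow by factors of at most $1+\gamma$ and $2$, respectively. Every stage satisfies
\[
\lambda\le2+\gamma,\qquad\Lambda\le2t^{1.1},\qquad K,\ \Gamma,\ B,\ \dim X\le2^{O_\gamma(\Lambda)} .
\]
If $t>t_0$, then also $t^{1.1}\le2\Lambda$.
\end{proposition}

\begin{proof}
\emph{The first stage.} Take $\lambda=2$, $D=2t$, $B=t^2$ and $X=\R^M$. Put $\cY(\nu)=\cN_\rho(2\nu)$ for $\nu<t$. Pad the two inputs with zeros to length $4t+1$, apply $H$, and multiply by weights as in Lemma \ref{lem:hermite}(i) with $\rho'=\theta$. The result $\zeta$ lies in $\cN_\theta(2\nu)$. Let $y=\zeta_{<D}$, and let $x$ be $\zeta_{\ge D}$ padded with zeros.

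If the maximum defining $|\zeta|_{2\nu}$ is attained at an index below $D$, then $\|x\|\le K\|y\|$ for a constant $K$ depending on $t_0$. Otherwise $\nu\ge t$ and $x\in\cN_\theta(2\nu-D)\subset\cK(2\nu-D)$. So \eqref{eq:stage} holds. The map is injective by Lemma \ref{lem:hermite}(i) with $e_1=e_2=D$, and a suitable multiple of it serves as $\mathbf T$.

Given a stage, we double the depth if $\Lambda\le t^{1.1}$, and we raise the threshold otherwise. Both operations use Proposition \ref{prop:merge} with $b=2^\Lambda$, and the numbers
\[
K'=4K2^{t^{1.04}}/\theta,\qquad\mu=\theta/(2K') .
\]
The size conditions of that proposition and the bound $\lambda'\le3$ are checked at the end.

\emph{Doubling the depth.} Put $t'=t$, $r=0$, $\Lambda'=2\Lambda$ and $\lambda'=(1+10t^{-0.01})\lambda$, and keep the cones $\cY$. Split the $b^2$ inputs into $b$ groups of size $b$. Applying $\mathbf T$ to group $c$ gives a pair $(y_c,x_c)$. Let $\nu_c$ be the sum of the indices of the inputs in that group.

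\emph{Raising the threshold.} Put $t'=\lfloor(1+\gamma)t\rfloor$ and $\Lambda'=\Lambda$. Let $\lambda'\ge(1+10t^{-0.01})\lambda$ be minimal such that $r=\lambda'(t'-t)$ is an even integer, and put $D'=D+r\le\lambda't'$. Regarding $\R^r$ as the first coordinates of $X$, define for $\nu\le t'$
\[
\cY'(\nu)=\{(y,y^+)\in\R^D\times\R^r:\ y\in\cY(\min(\nu,t)),\ \dist(y^+,\cK_{\lambda'}[\nu])\le K'\|y\|\}.
\]
Since $\R^r\subset\cK(r)$, we have $\cY'(t')=\R^{D'}$. The conditions on $\mathbf u$ persist. We write the inputs as $(y_c,x_c)\in\cY'(\nu_c)$.

\emph{The new map.} In both cases, put
\[
(y,x_0)=\mathbf T((y_c)_c),\qquad x=(x_0,\mu x_1,\dots,\mu x_b),
\]
and let $\mathbf T'$ return $\mu^{-1}\big((y,\Phi^+x),\Phi'x\big)$. The inequality $\sum_c\|y_c\|\le\|y\|+\|x_0\|$ shows that $\mathbf T'$ does not decrease norms.

We verify \eqref{eq:stage}. Let $\nu=\sum_{c\ge1}\nu_c$, $\nu_0=\sum_{c\ge1}\min(\nu_c,t)$ and $T=\{c\ge1:\nu_c\ge t\}$. Then $y\in\cY(\min(\nu,t))$. Put $\tilde\lambda=\lambda$ when doubling and $\tilde\lambda=\lambda'$ when raising. The distance of $x$ from the set
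\begin{equation}\label{eq:product}
\cK_\lambda[\nu_0]\times\prod_{c\ge1}\cK_{\tilde\lambda}[\nu_c]
\end{equation}
is at most
\[
K\|y\|+\mu K'\sum_c\|y_c\|\le2K\|y\|+\tfrac12\theta\|x\| .
\]
If $\|x\|\le4K\|y\|/\theta$, then $\|\Phi x\|\le K'\|y\|$, and \eqref{eq:stage} holds for $\mathbf T'$ because all cones contain $0$. Otherwise $x$ is nonzero and within $\theta\|x\|$ of \eqref{eq:product}. This forces $\nu\ge t$, and hence $\nu_0\ge t$.

In that case, \eqref{eq:product} is a product in the sense of the previous subsection, because $e_0\ge2(\nu_0-t)\ge2t(|T|-1)$. Put $e=\ev{\lambda'(\nu-t)}$. Since
\[
\nu-t=(\nu_0-t)+\sum_{c\in T}(\nu_c-t),
\]
its total $E$ is at most $e$.

Suppose $e\ge2t$. When doubling, we have $E\le\lambda(\nu-t)$. When raising, we have $\nu-t\ge2t/3$ and $\sum_{c\in T}(\nu_c-t)\le\nu_0/4$. These inequalities give $\nu_0-t\ge(\nu-t)/2$, and so $E\le\frac12(\lambda+\lambda')(\nu-t)$. In both cases $E\le(1-t^{-0.01})e$.

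Thus $x\in\cX(e)^\theta$. We have $e<r$ exactly if $\nu<t'$, and otherwise $e-r=\ev{\lambda'(\nu-t')}$. Since $K'\ge1/\theta$, Proposition \ref{prop:merge} gives \eqref{eq:stage} for $\mathbf T'$.

\emph{The parameters.} The schedule maintains $\Lambda\le2t^{1.1}$. It starts with at most $2\log t_0$ doublings. After that, $t^{1.1}\le2\Lambda$, and there is at most one doubling between two raisings. Hence at most $O_\gamma(\log t)\le\log^2t$ steps precede a stage with threshold $t$.

It follows that $t^2\le B\le2^{O(\log^3t)}$ and $\log\dim X=O(t^{1.1}\log^2t)$, as Proposition \ref{prop:merge} requires. Each step multiplies $\lambda$ by at most $1+11t^{-0.01}$. The thresholds grow geometrically, so $\lambda\le2+\gamma$ throughout if $t_0$ is large.

Each depth occurs $O_\gamma(1)$ times, so $\log\dim X=O_\gamma(\Lambda)$. We also have $\log K=O_\gamma(t^{1.05})=O_\gamma(\Lambda)$. Finally, both operations give
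\[
\frac{\log\Gamma'}{\Lambda'}\le\frac{\log\Gamma}{\Lambda}+O_\gamma\Big(\frac{t^{1.05}}{\Lambda}\Big).
\]
After the initial doublings, the last term is $O_\gamma(t^{-0.05})$, which is summable.
\end{proof}

\section{Main Results}\label{sec:main}

Both theorems rest on the following consequence of Proposition \ref{prop:stages}. A change of norm that is polynomial in $N/k$ reduces the dimension of $\cW_k$ to almost $2k$.

\begin{proposition}\label{prop:Y}
For $0<\gamma\le1/4$, there is a constant $C_\gamma$ such that the following holds for all integers $L\ge1$, $k$ and $N$ with $k^{1.1}\ge C_\gamma L$ and $N\le k2^L$. There is a block diagonal matrix $Y$ with $N$ columns and at most $k$ blocks, each with at most $2^{O_\gamma(L)}$ rows and columns, such that
\[
\|w\|\le\|Yw\|\le2^{O_\gamma(L)}\|w\|,\qquad\delta_{B_*}(Y\cW_k)\le(2+6\gamma)k
\]
for some $B_*\le2^{O_\gamma(L)}$.
\end{proposition}

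\begin{proof}
Take the first stage with $t>t_0$ and $\Lambda\ge2L$. Then $\Lambda=O_\gamma(L)$ and $t^{1.1}\le2\Lambda$. Hence $2^{\Lambda/2}\ge2t/\gamma$, and $t\le\gamma k$ if $C_\gamma$ is large. With $h=\lfloor\gamma k/t\rfloor$ we get $h2^\Lambda\ge N$.

Pad $w$ with zeros and split it into $h$ groups of size $2^\Lambda$. On each group, compute $(y,x)=\mathbf T((w_c\mathbf u)_c)$, and let $Y$ return $(Ky/\theta,x)$.

If the group has $\nu$ negative entries, then \eqref{eq:stage} and \eqref{eq:K1} place its output within relative distance $5\theta$ of
\[
\R^D\times\{z:z_{\ge e+q}=0\}\times\cP(e),\qquad e=\ev{\lambda\max(\nu-t,0)} .
\]
By Lemma \ref{lem:dim}, this cone has $\delta_B\le D+q+e+O(\sqrt M)\le4t+\lambda\nu$. So the product over all groups has $\delta_B\le(2+5\gamma)k$. The numbers $\nu$ can be chosen in at most $\binom{k+h}{h}=\exp(O(k\log t/t))$ ways. Lemma \ref{lem:dim}(ii) and (iii) give the claim with $B_*=2B$.
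\end{proof}

\subsection{Precise Statement and Proof of Theorem \ref{thm:simple1}}

\begin{theorem}\label{thm:binary}
There is an absolute constant $C$ such that the following holds for $2\le k\le N/2$.
\begin{enumerate}
\item[(i)] There is a matrix $A\in\{0,1\}^{m,N}$ with $m\le Ck\log N/\log k$ and
\[
\|w\|_1\le Ck^{1/3}\|Aw\|_1\qquad\text{for all }w\in\cW_k .
\]
Consequently, if $x_0$ is binary with at most $k$ ones or at most $k$ zeros, then every solution $x_*$ of \eqref{LS} satisfies $\|x_*-x_0\|_1\le2Ck^{1/3}\sqrt m\,\|\xi\|_2$. The same bound holds for nonnegative least squares and all nonnegative $k$-sparse $x_0$.
\item[(ii)] Let $A\in\{0,1\}^{m,N}$. If at least half of the binary $x_0$ with exactly $k$ ones are the unique solution of \eqref{LS} for $b=Ax_0$, then $m\ge k\log N/(24\log k)$.
\end{enumerate}
\end{theorem}

We need two lemmas. The first compresses a cone of small dimension by a sparse matrix.

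\begin{lemma}\label{lem:sparse}
Let $\cK\subset\R^n$ satisfy $\delta_B(\cK)\le d$, where $d\ge1$. There is a matrix $S$ with entries in $\{0,\pm1\}$ and $O(d)$ rows such that $\|S\|=O(B^2+\log n)$ and $\|Sx\|\ge\|x\|/B$ on $\cK$.
\end{lemma}

\begin{proof}
Put $\beta=B+\sqrt{2\ln(2n)}$ and
\[
\|x\|_*=\max\{\ip rx:\ \|r\|_2\le\sqrt d,\ \|r\|_\infty\le\beta\}.
\]
For $x\in\cK$, write $-g=v+r$ with $v\in Q_B(x)$ and $\|r\|_2\le R(-g)$. Then
\[
\ip gx+\|x\|/B\le\Big(\frac{R(-g)}{\sqrt d}+\frac{B+\|g\|_\infty}{\beta}\Big)\|x\|_* .
\]
The bracket has expectation at most $2$. So $\|x\|_*\ge\|x\|/(2B)$ on $\cK$, and $\E\sup_{x\in\cK_1}\ip gx\le2$ for $\cK_1=\{x\in\cK:\|x\|_*\le1\}$.

Let $S$ have $m=\lceil10^4d\rceil$ rows and independent entries $\chi_{ij}\varepsilon_{ij}$. Here the $\varepsilon_{ij}$ are random signs and the $\chi_{ij}$ are Bernoulli variables with mean $p=\min(1,\beta^2/d)$. Let $r$ attain $\|x\|_*$, with $r_jx_j\ge0$ for all $j$. Conditionally on $\chi_{ij}=1$, the sum $\sum_l\chi_{il}r_l^2$ has mean at most $2pd$. The inequalities of Khintchine, Cauchy--Schwarz and Jensen therefore give, with $0/0=0$,
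\[
\E|(Sx)_i|\ge\frac1{\sqrt2}\,\E\frac{\sum_j\chi_{ij}r_jx_j}{(\sum_l\chi_{il}r_l^2)^{1/2}}\ge\frac12\sqrt{p/d}\,\|x\|_* .
\]
Thus $\E\|Sx\|\ge50\sqrt{mp}\,\|x\|_*$.

The exponential moment of a binomial variable gives $\E\|S\|\le\ln n+2mp\le3mp$ if $p<1$, and $\|S\|=m$ if $p=1$. Symmetrization, contraction and the comparison of random signs with Gaussians \cite[Chapters 4 and 6]{LT} yield
\[
\E\sup_{x\in\cK_1}\big(\E\|Sx\|-\|Sx\|\big)\le2\sqrt{\pi/2}\;\E\|S\|^{1/2}\;\E\sup_{x\in\cK_1}\ip gx\le11\sqrt{mp}.
\]
By Markov's inequality, some $S$ satisfies both $\|S\|\le9mp=O(\beta^2)$ and $\|Sx\|\ge17\sqrt{mp}\,\|x\|_*\ge\|x\|/B$ on $\cK$.
\end{proof}

The second lemma replaces sparse integer columns by $0/1$ columns. It adapts the disjoint recovery sets of batch codes and PIR codes \cite{IKOS,FVY}.

\begin{lemma}\label{lem:zeroone}
Let $A_0$ be a nonnegative integer matrix with $m_0$ rows and $\|A_0\|\le m_0^{1/3}/2$. There is a $0/1$ matrix $A_1$ with at most $16m_0$ rows such that $\|A_0w\|\le2m_0^{1/3}\|A_1w\|$ for all $w$.
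\end{lemma}

\begin{proof}
Take a prime $p\in[m_0^{1/3},2m_0^{1/3}]$. After adding zero rows, index the rows of $A_0$ by the points of $\mathbb F_p^3$. Consider the $p^3$ lines with directions $(1,c,c^2)$, $c\in\mathbb F_p$. A plane contains at most two of these directions. We index the rows of $A_1$ by the points and by these lines. Let $U$ map the unit vector of a line to its indicator function, and the unit vector of a point to minus its indicator function. Then $\|U\|=p$.

A column of $A_0$ is a multiset of points $x_1,\dots,x_\sigma$ with $\sigma\le p/2$. We successively choose lines $\ell_i\ni x_i$ such that $\ell_i\setminus\{x_i\}$ avoids all earlier lines. Each earlier line excludes at most two directions, so this is possible. The lines are distinct, and the sets $\ell_i\setminus\{x_i\}$ are disjoint.

Let the corresponding column of $A_1$ have ones at the lines $\ell_i$ and at the points of the sets $\ell_i\setminus\{x_i\}$. Then $UA_1=A_0$.
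\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:binary}]
(i) We first find an integer $L\ge18$ with $L=\Omega(\log k)$, and a $0/1$ matrix $A_1$ with $O(k)$ rows and $k2^L$ columns, such that
\begin{equation}\label{eq:A1}
\|w\|\le O(k^{1/3})\|A_1w\|\qquad\text{on }\cW_k .
\end{equation}
For $k$ below any absolute constant, we take $L=18$ and the identity.

Let $k$ be large, and put $L=\lfloor c\log k\rfloor$ with a small absolute $c>0$. Take $Y$ from Proposition \ref{prop:Y} with $\gamma=1/4$, and $S$ from Lemma \ref{lem:sparse}. The matrix $B_*SY$ has $O(k)$ rows and does not decrease norms on $\cW_k$. Both its norm and the largest number $s$ of nonzero entries in a column are at most $2^{O(L)}\log k$.

Multiply this matrix by $2s$ and round the entries to nearest integers. The rounding error has norm at most $s/2$. Stack the positive and the negative part of the result, and add zero rows so that there are at least $k$ rows. We obtain a nonnegative integer matrix $A_0$ with $\|A_0w\|\ge\|w\|$ on $\cW_k$ and
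\[
\|A_0\|\le2^{O(L)}\log^2k\le k^{1/3}/2 .
\]
Lemma \ref{lem:zeroone} now gives \eqref{eq:A1}.

To pass to $N$ columns, choose $\Delta=\lceil16\log(8N/k)/L\rceil+11$ independent uniformly random maps $[N]\to[k2^L]$. Let $G_1,\dots,G_\Delta$ be their matrices, each with a single one per column. For $i\le2k$, the probability that some set of size $i$ has fewer than $\frac78\Delta i$ images in total is at most
\[
\binom Ni2^{\Delta i}\Big(\frac{i}{k2^L}\Big)^{\Delta i/8}\le\Big(\frac{3N}{2k}\,2^{-(L-9)\Delta/8}\Big)^i\le4^{-i}.
\]
So we can fix maps for which no such set exists.

Let $G$ be the stack of the $G_j$. By the robust null space property of expanders \cite[Theorem 13.11]{FR}, the expansion just obtained implies
\[
\|w_I\|\le\tfrac12\|w_{I^c}\|+\tfrac2\Delta\|Gw\|\qquad\text{for all }w\text{ and }|I|\le k .
\]
Let $I$ be the set of negative entries of $w\in\cW_k$. We have $\|w\|=\sum_iw_i+2\|w_I\|$ and $\sum_iw_i\le\|Gw\|/\Delta$. Hence $\|w\|\le11\|Gw\|/\Delta\le\|Gw\|$.

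Each $G_jw$ again has at most $k$ negative entries. So the stack $A$ of the $0/1$ matrices $A_1G_j$ satisfies the claimed inequality. It has $O(k\Delta)=O(k\log N/\log k)$ rows. The error bounds follow from \eqref{eq:residual}.

(ii) At least $\frac12\binom Nk\ge(N/k)^{k/2}$ signals are recovered. Their measurements are distinct, so $(k+1)^m\ge(N/k)^{k/2}$. This gives $k\log(N/k)/\log k\le4m$.

By \cite[Propositions 2.3 and 3.1]{FK}, a binary $x_0$ is recovered only if some vector $A^Tv$ is negative on its support and positive elsewhere. For $m\le N$, an arrangement of $N$ hyperplanes in $\R^m$ has at most $(3N/m)^m$ regions. If $m<k/20$, this number is at most
\[
(60N/k)^{k/20}\le(N/k)^{7k/20}<(N/k)^{k/2},
\]
which is impossible. Therefore $k\le20m$. Adding the two bounds proves the claim.
\end{proof}

\begin{corollary}
For $2\le k\le N/2$, the least $m$ such that $\{0,1\}^m$ contains the vertex set of a $k$-neighborly polytope with $N$ vertices is $\Theta(k\log N/\log k)$.
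\end{corollary}

\begin{proof}
Points are the vertices of a $k$-neighborly polytope exactly if every nonzero affine dependence among them has more than $k$ negative coefficients. So the columns of the matrix in Theorem \ref{thm:binary}(i) give the upper bound. For the lower bound, append a row of ones to the matrix of vertices and apply part (ii).
\end{proof}

\subsection{Precise Statement and Proof of Theorem \ref{thm:simple2}}

\begin{theorem}\label{thm:real}
Let $1\le k\le N/2$.
\begin{enumerate}
\item[(i)] For every $\gamma>0$, there are a constant $C(\gamma)$, independent of $k$ and $N$, and a matrix $A\in\R^{m,N}$ with $m\le(2+\gamma)k+1$ and $\|A\|_{2\to2}\le1$ such that
\[
\|w\|_2\le(N/k)^{C(\gamma)}\|Aw\|_2\qquad\text{for all }w\in\cW_k .
\]
Consequently, for the signals and programs in Theorem \ref{thm:binary}(i), we have $\|x_*-x_0\|_2\le2(N/k)^{C(\gamma)}\|\xi\|_2$.
\item[(ii)] If $A\in\R^{m,N}$ satisfies $\|A\|_{2\to2}\le1$ and $\|w\|_2\le\kappa\|Aw\|_2$ on $\cW_k$, then $1+2\kappa\ge(N/(4k))^{k/(2m)}$.
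\end{enumerate}
\end{theorem}

Part (ii) is the standard volume bound. It shows that, for large $N/k$, part (i) is optimal up to the value of the exponent.

\begin{proof}
(i) It suffices to reach $m\le(2+7\gamma)k+1$ for $\gamma\le1/4$. Put $L=\lceil\log(N/k)\rceil$. We need a matrix whose spectral norm exceeds its lower bound on $\cW_k$ by a factor of at most $2^{O_\gamma(L)}$.

Suppose first that $k^{1.1}\ge C_\gamma L$; in particular, $k$ is large in terms of $\gamma$. Take $Y$ from Proposition \ref{prop:Y}. Its block structure implies
\[
2^{-O_\gamma(L)}\|w\|_2\le\|Yw\|_2\le2^{O_\gamma(L)}\|w\|_2 .
\]
Let $\Psi$ be a standard Gaussian matrix with $m=\lceil(2+7\gamma)k\rceil$ rows. Apply \eqref{eq:gordon} with $U$ the unit sphere, together with Lemma \ref{lem:dim}(v) and Gaussian concentration. With positive probability, we have both $\|\Psi\|_{2\to2}\le2^{O_\gamma(L)}\sqrt k$ and
\[
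\|\Psi x\|_2\ge\big(\sqrt m-\sqrt{(2+6\gamma)k}-3\big)\|x\|_2\ge\Omega_\gamma(\sqrt k)\,\|x\|_2\qquad\text{on }Y\cW_k .
\]
A multiple of $\Psi Y$ is then the required matrix.

Suppose now that $k^{1.1}<C_\gamma L$. Then $\log N=O_\gamma(L)$, so we may work with $\ell_1$-norms.

If $k\ge t_0$, take the first stage with $t>k$. It has $D\le(2+\gamma)(1+\gamma)k$ and $\Lambda=O(k^{1.1})=O_\gamma(L)$. Place the vectors $w_c\mathbf u$, padded with zeros, at the leaves of a $2^\Lambda$-ary tree of height $h=\lceil\log N/\Lambda\rceil$. At every inner node, apply $\mathbf T$ and keep only $y$. Let $Aw$ be the vector at the root. Since $\nu\le k<t$ at every node, \eqref{eq:stage} gives $\sum_c\|y_c\|\le(1+K)\|y\|$ there. Hence $\|w\|\le(1+K)^h\|Aw\|$ on $\cW_k$, and $\|A\|\le\Gamma^h$. Both factors are $2^{O_\gamma(h\Lambda)}=2^{O_\gamma(L)}$.

If $k<t_0$, take the moment matrix $A=(i^j)$ with $0\le j\le2k$ and $i\in[N]$. Let $I$ be the set of negative entries of $w\in\cW_k$. Pairing $w$ with $\prod_{s\in I}(i-s)^2$ gives $\|w_{I^c}\|\le N^{O(k)}\|Aw\|$. Pairing it with $\prod_{s'\in I\setminus\{s\}}(i-s')$ then bounds $|w_s|$ for $s\in I$ in the same way. Since $k<t_0$, all these factors and $\|A\|$ are $2^{O_\gamma(L)}$.

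The error bound follows from \eqref{eq:residual}.

(ii) There are at least $(N/(4k))^{k/2}$ subsets of $[N]$ of size $k$ with pairwise intersections smaller than $k/2$ \cite[Lemma 10.12]{FR}. The images of their indicator vectors lie in a ball of radius $\sqrt k$ and are $\sqrt k/\kappa$-separated. Comparing volumes shows that there are at most $(1+2\kappa)^m$ of them.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, \emph{Living on the edge: phase transitions in convex programs with random data}, Inf. Inference 3 (2014).
\bibitem{ALW} D. Amelunxen, M. Lotz, and J. Walvin, \emph{Effective condition number bounds for convex regularization}, IEEE Trans. Inform. Theory 66 (2020).
\bibitem{BCDH} R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, \emph{Model-based compressive sensing}, IEEE Trans. Inform. Theory 56 (2010).
\bibitem{BGIKS} R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, \emph{Combining geometry and combinatorics: a unified approach to sparse signal recovery}, Allerton Conference, 2008.
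\bibitem{BB} V. A. Bondarenko and A. G. Brodskiy, \emph{On random 2-adjacent 0/1-polyhedra}, Discrete Math. Appl. 18 (2008).
\bibitem{DT} D. L. Donoho and J. Tanner, \emph{Sparse nonnegative solution of underdetermined linear equations by linear programming}, Proc. Natl. Acad. Sci. USA 102 (2005).
\bibitem{FVY} A. Fazeli, A. Vardy, and E. Yaakobi, \emph{Codes for distributed PIR with low storage overhead}, ISIT, 2015.
\bibitem{FK} A. Flinth and S. Keiper, \emph{Recovery of binary sparse signals with biased measurement matrices}, arXiv:1801.03381.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, \emph{The Gelfand widths of $\ell_p$-balls for $0<p\le1$}, J. Complexity 26 (2010).
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{Gi} R. Gillmann, \emph{0/1-Polytopes: Typical and Extremal Properties}, PhD thesis, TU Berlin, 2006.
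\bibitem{Go} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math. 50 (1985).
\bibitem{GK} V. Grebinski and G. Kucherov, \emph{Optimal reconstruction of graphs under the additive model}, Algorithmica 28 (2000).
\bibitem{HM} M. Hahn-Klimroth and N. M\"uller, \emph{Near optimal efficient decoding from pooled data}, arXiv:2108.04342.
\bibitem{IKOS} Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, \emph{Batch codes and their applications}, STOC, 2004.
\bibitem{KKLP} S. Keiper, G. Kutyniok, D. G. Lee, and G. E. Pfander, \emph{Compressed sensing for finite-valued signals}, arXiv:1609.09450.
\bibitem{KDXH} M. A. Khajehnejad, A. G. Dimakis, W. Xu, and B. Hassibi, \emph{Sparse recovery of positive signals with minimal expansion}, arXiv:0902.4045.
\bibitem{KJ} R. Kueng and P. Jung, \emph{Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements}, arXiv:1603.07997.
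\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Ma} A. Maksimenko, \emph{2-neighborly 0/1-polytopes of dimension 7}, arXiv:1904.03638.
\bibitem{MC} V. I. Morgenshtern and E. J. Cand\`es, \emph{Super-resolution of positive sources: the discrete setup}, SIAM J. Imaging Sci. 9 (2016).
\bibitem{Sch} L. J. Schulman, \emph{Coding for interactive communication}, IEEE Trans. Inform. Theory 42 (1996), and the author's postscript of 2003.
\bibitem{ZJ} H. B. Zarucha and P. Jung, \emph{Non-negative sparse recovery at minimal sampling rate}, arXiv:2409.00503.
\end{thebibliography}

\end{document}
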